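\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Per}{\mathcal P}
\newcommand{\Gr}{\mathrm G}
\newcommand{\eps}{\epsilon}
\newcommand{\db}{\bar d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\sign}{sign}

\title{Spurious Local Minima in $\ell_1$-Recovery of Subspaces:\\ Absence, Number and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a $d$-dimensional subspace of $\R^D$ to data by minimizing the sum of distances. This energy is neither convex nor smooth. Lerman and Zhang proved that its global minimizer tolerates any fraction of uniformly distributed outliers, and asked for the number and depth of its local minima. We show that for one underlying subspace in high dimension there is exactly one local minimum on the whole Grassmannian. With $N_0$ outliers, $CD\le N_0\le e^D$, and with $d/D$ bounded away from $1$, this holds with high probability once there are $Cd\sqrt{N_0/D}$ inliers. Up to the constant, this is the number needed for the underlying subspace to be a local minimum at all. For $d\le D/2$ the inliers need only be well spread, and may be chosen after the outliers are seen. We also show where the phenomenon ends. For a fixed model and $N$ points, all spurious local minima have depth $O(\log^2N/N)$. There are none if $D\ge 2d+2$, whereas for a hyperplane their expected number is asymptotic to an explicit multiple of $N^{(d-1)/2}$. For $K$ underlying subspaces we find the sharp radius around the most significant one that is free of spurious minima, and show that there can be exponentially many of depth proportional to $N$ beyond it.
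\end{abstract}

\section{Introduction}

The least squares problem behind Principal Component Analysis (PCA) is non-convex, yet all of its local minima are global. Its most common robust substitute replaces squared distances by distances. Given a data set $\X\subset\R^D$, this \emph{geometric $\ell_1$ minimization} looks for a $d$-dimensional linear subspace (a $d$-subspace) $L$ that minimizes
\begin{equation}\label{eq:energy}
e(L)=\sum_{x\in\X}\dist(x,L).
\end{equation}
Lerman and Zhang \cite{LZ} proved that the global minimizer of \eqref{eq:energy} recovers the most significant of several underlying subspaces, however large the fraction of spherically symmetric outliers is. The global minimizer is NP-hard to find in the worst case \cite{CW}, and practical methods descend locally. Accordingly, \cite[\S4.3]{LZ} posed the problem of estimating the number and depth of the local minima in this model.

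We take up that problem here. Our main result is that, for a single underlying subspace, the $\ell_1$ energy keeps the good property of PCA. As soon as the inliers are numerous enough to hold the subspace in place, up to a constant factor, there is no other local minimum anywhere.

\subsection{Spurious Local Minima and Why They Are Expected}\label{sec:why}

A local minimizer of \eqref{eq:energy} is a \emph{local $\ell_1$ subspace}. It is \emph{spurious} if it differs from the subspace to be recovered. Its \emph{depth} is the infimum, over continuous paths that start at it and end at a subspace of smaller energy, of the largest rise of the energy along the path.

Each term of \eqref{eq:energy} has a conical well along the subspaces that contain its data point. A subspace through a few outliers is therefore pinned, and the infinite curvature of the wells overrides any negative curvature of the expected energy. Thus a saddle of the expected energy can turn into many local minima of the sampled one, and no amount of uniform convergence excludes this. We will see that it does happen for hyperplanes. The main task is to explain why it does not happen in large codimension.

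\subsection{Background and Related Work}

The energy \eqref{eq:energy} was studied for hyperplanes by Sp\"ath and Watson \cite{SW} and proposed for robust PCA by Ding et al.\ \cite{Ding}. Convex relaxations such as \cite{LMTZ} avoid local minima, but their guarantees restrict the fraction of outliers. For the energy itself, with $N_1$ uniform inliers and $N_0$ uniform outliers, \cite[Theorem 2.2]{LZ} shows that the underlying subspace is a local minimum when $N_1$ exceeds $d^4+d^2\sqrt{DN_0}$, up to logarithms.

The closest results are the following. Maunu, Zhang and Lerman \cite{MZL} proved, under a deterministic condition, that the underlying subspace is the only local minimizer in a neighborhood of itself. They describe this phenomenon as inherently local and point to apparent local minima far away. For the hyperplane objective, Zhu et al.\ \cite[Lemma 1]{DPCP} showed that every critical normal vector is either correct or almost contained in the underlying subspace. Our inequality \eqref{eq:angle} is a version of the first-order arguments of these two works, and we use the permeance statistic of \cite{MZL}. Neither work decides what happens near a right angle to the underlying subspace, which is where all other critical points lie. Lerman, Li, Maunu and Zhang \cite{LLMZ} proved global convergence of reweighted least squares with dynamic smoothing. That method works with smoothed energies, and the result does not describe the local minima of \eqref{eq:energy}.

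Absence of spurious local minima is known for many smooth problems; see, e.g., \cite{GLM,SQW,MBM,MS}. Wang, D\'iaz and Jiang \cite{WDJ} recently showed that for nonsmooth losses it need not pass from the expected energy to the sampled one, because sharp minima form near saddles. Our hyperplane theorem is a quantitative instance of that mechanism, which is also related to the clusters of equilibria of discretized convex surfaces \cite{DLS}. Our main theorem goes in the opposite direction.

\subsection{Basic Conventions and Notation}

The Grassmannian of $d$-subspaces of $\R^D$ is $\Gr(D,d)$, where $1\le d<D$, and $\db=D-d$. We write $P_L$ for the $D\times D$ orthogonal projector onto $L$ and $Q_L=I-P_L$, or just $P$ and $Q$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\tr(A^TB)$. The distance between subspaces is $\|P_L-P_{L'}\|$. The letters $C$ and $c$ denote positive constants that may change from line to line. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $Ce^{-N/C}$, where $C$ does not depend on the sample size $N$.

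\subsection{Setting of This Paper}

Let $L_1^*,\dots,L_K^*$ be distinct $d$-subspaces. Let $\mu_0$ be uniform on $\Sph^{D-1}$ and $\mu_i$ uniform on $\Sph^{D-1}\cap L_i^*$. Following \cite{LZ}, a probability measure $\mu=\sum_{i=0}^K\alpha_i\mu_i$ with $\alpha_0\ge0$ and $\alpha_1,\dots,\alpha_K>0$ is a \emph{spherically uniform HLM (hybrid linear modeling) measure}, and $L_1^*$ is \emph{most significant} if $\alpha_1>\sum_{i\ge2}\alpha_i$.

For $K=1$ we write $L^*=L_1^*$ and $\X=\X_0\cup\X_1$. Here $\X_0$ consists of $N_0$ independent outliers drawn from $\mu_0$, and $\X_1\subset L^*\setminus\{0\}$ consists of $N_1$ inliers. The \emph{permeance} of the inliers is
\[
\Per=\min_{v\in L^*,\ \|v\|=1}\ \sum_{x\in\X_1}\frac{(v^Tx)^2}{\|x\|}.
\]
If $N_1\ge Cd$ inliers are drawn from $\mu_1$, then $\Per\ge N_1/(2d)$ with probability at least $1-2e^{-cN_1}$.

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
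For every $\delta>0$ there is $C_0$ with the following property. Let $d\le(1-\delta)D$, $L^*\in\Gr(D,d)$ and $C_0D\le N_0\le e^D$.
\begin{enumerate}
\item[(a)] If $d\le D/2$, then with probability at least $1-e^{-D/3}$ the following holds simultaneously for all sets of inliers with
\[
\Per\ge C_0\sqrt{N_0/D}:
\]
the subspace $L^*$ is the only local $\ell_1$ subspace in $\Gr(D,d)$.
\item[(b)] If $d>D/2$ and the inliers are drawn independently from $\mu_1$, with
\[
C_0\,d\sqrt{N_0/D}\le N_1\le e^D,
\]
then with probability at least $1-e^{-D/3}$, $L^*$ is the only local $\ell_1$ subspace in $\Gr(D,d)$.
\end{enumerate}
\end{theorem}

For uniform inliers both parts require $N_1\ge Cd\sqrt{N_0/D}$, so the fraction of inliers may tend to zero. This requirement is optimal: with a small constant in place of $C$, the subspace $L^*$ is not even a local minimum (Proposition~\ref{prop:opt}).

Next we fix the model and let $N$ grow, as in \cite{LZ}. Let $m_n$ be the mean of $|x_1|$ for $x$ uniform on $\Sph^{n-1}$.

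\begin{theorem}\label{thm:fixed}
Let $\X$ consist of $N$ independent points from a spherically uniform HLM measure with $K=1$ and $\alpha_0>0$. As $N\to\infty$, with constants depending on $D$, $d$ and $\alpha_0$:
\begin{enumerate}
\item[(a)] With probability tending to $1$, every spurious local $\ell_1$ subspace has depth at most $C\log^2N/N$.
\item[(b)] If $D\ge2d+2$, then with probability tending to $1$ there is no spurious local $\ell_1$ subspace.
\item[(c)] If $d=D-1\ge2$, then the expected number of spurious local $\ell_1$ subspaces is $(\Lambda+o(1))N^{(d-1)/2}$, where
\[
\Lambda=\frac{\pi^{d/2}}{\Gamma(d/2)}\cdot\frac{\alpha_0m_D}{\alpha_1m_d}\cdot
\left(\frac{\alpha_0m_D+\alpha_1m_d}{\sqrt{2\pi(\alpha_0/D+\alpha_1/d)}}\right)^{d-1}.
\]
With probability at least $c$, there are at least $cN^{(d-1)/2}$ of them with depth at least $c/N$.
\end{enumerate}
\end{theorem}

For example, a plane in $\R^3$ with $50\%$ outliers has about $0.87\sqrt N$ spurious local minima on average. Part (c) also shows that (a) is sharp up to the logarithms.

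With several underlying subspaces, spurious minima can come from the measure itself, and they can be deep.

\begin{theorem}\label{thm:many}
Let $\X$ consist of $N$ independent points from a spherically uniform HLM measure with $K\ge2$ in which $L_1^*$ is most significant. Let $\theta_*=\arccos\big(\sum_{i\ge2}\alpha_i/\alpha_1\big)$.
\begin{enumerate}
\item[(a)] For every $\theta<\theta_*$, w.o.p.\ each spurious local $\ell_1$ subspace has a principal angle with $L_1^*$ larger than $\theta$. Conversely, if $K=2$ and all principal angles between $L_1^*$ and $L_2^*$ equal some $\theta>\theta_*$, then w.o.p.\ $L_2^*$ is a local $\ell_1$ subspace.
\item[(b)] Let $K\ge7$, $\alpha_2=\dots=\alpha_K$, $b=\lfloor(K-1)/2\rfloor$, $d\ge b(\alpha_1/\alpha_2)^2$ and $D\ge2d+Kb$. The subspaces can be placed so that w.o.p.\ there are at least $2^{K-1}/K$ spurious local $\ell_1$ subspaces of depth at least $cN$, where $c>0$ is independent of $N$.
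\end{enumerate}
\end{theorem}

\subsection{Relevance of Theory}

Under Theorem~\ref{thm:main}, any procedure that ends at a local minimum of \eqref{eq:energy} recovers $L^*$ exactly, wherever it starts. Since the inliers in part (a) are arbitrary, they may lie on several smaller subspaces, in which case $L^*$ is their sum. For hyperplanes, Theorem~\ref{thm:fixed} shows that exact descent can be trapped at every positive fraction of outliers, but only by barriers that vanish as $N$ grows. For several subspaces, Theorem~\ref{thm:many} shows that no weight ratio removes the need for initialization in all dimensions.

\subsection{Additional Results and Structure of the Paper}

In \S\ref{sec:more} we give deterministic conditions that every local minimum satisfies, and state the optimality of Theorem~\ref{thm:main}. The proofs are in \S\ref{sec:proofs}, apart from those of two lemmata, which are in the appendix. In \S\ref{sec:disc} we list the cases that remain open.

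\section{Additional Theory}\label{sec:more}

\subsection{Deterministic Conditions for a Local $\ell_1$ Subspace}

Let $\theta_1\ge\dots\ge\theta_d$ be the principal angles between $L$ and $L^*$. There are orthonormal bases $\{e_j\}$ of $L^*$ and $\{v_j\}$ of $L$, and orthonormal vectors $u_j\in L^\perp$ (for those $j$ with $\theta_j>0$), such that $e_j=\cos\theta_j\,v_j+\sin\theta_j\,u_j$. For $x=\sum_j\xi_je_j\in L^*$,
\begin{equation}\label{eq:coords}
Px=\sum_j\xi_j\cos\theta_j\,v_j,\qquad Qx=\sum_j\xi_j\sin\theta_j\,u_j.
\end{equation}

\begin{proposition}\label{prop:first}
If $L$ is a local $\ell_1$ subspace of a finite set $\X$, then there are $z_x\in L^\perp$ with $\|z_x\|\le1$, and $z_x=Qx/\|Qx\|$ for $x\notin L$, such that
\begin{equation}\label{eq:stat}
\sum_{x\in\X}z_x(Px)^T=0.
\end{equation}
Suppose that $\X=\X_0\cup\X_1$ with $\X_1\subset L^*$, and let $G_0$ and $G_1$ be the parts of this sum over $\X_0$ and $\X_1$. Then
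\begin{align}
|u_j^TG_0v_j|&\ge\Per\,\frac{\sin\theta_j\cos\theta_j}{\sin\theta_1}&&\text{whenever }\theta_j>0,\label{eq:angle}\\
\langle G_0,A\rangle&=0&&\text{for every skew-symmetric $A$ that vanishes on }L^*.\label{eq:sym}
\end{align}
\end{proposition}

Equation \eqref{eq:sym} reflects the fact that rotations fixing $L^*$ pointwise do not change the energy of the inliers. It is a condition on the outliers alone.

For unit vectors $v\in L$ and $u\in L^\perp$, let $L(t)$ be obtained from $L$ by rotating $v$ to $v\cos t+u\sin t$ and fixing $L\cap v^\perp$. With $a=v^Tx$, $b=u^Tx$ and $r=\dist(x,L)$,
\begin{equation}\label{eq:rot}
\dist(x,L(t))^2=r^2-b^2+(b\cos t-a\sin t)^2.
\end{equation}
If $r>0$, the second derivative of $\dist(x,L(t))$ at $t=0$ is
\begin{equation}\label{eq:kappa}
\kappa(x)=\frac{a^2-b^2}{r}-\frac{a^2b^2}{r^3}.
\end{equation}
The next proposition says that every nearly right angle must be held in place by its own outlier.

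\begin{proposition}\label{prop:pin}
Let $\X_1\subset L^*$ and $0<\eps\le1/2$. Let $L$ be a local $\ell_1$ subspace and $k=\#\{j:\cos\theta_j\le\eps\}$. Assume that for all unit $v\in L$ and $u\in L^\perp$,
\begin{equation}\label{eq:curv}
\sum_{y\in\X_0:\ \dist(y,L)>\eps}\kappa(y)<\Per/2.
\end{equation}
Then at least $k$ outliers lie within distance $\eps$ of $L$.
\end{proposition}

\subsection{Optimality of the Number of Inliers}

\begin{proposition}\label{prop:opt}
Let $d$, $D$ and $N_0$ be as in Theorem~\ref{thm:main}. There is $c_0=c_0(\delta)>0$ such that, with probability at least $1-e^{-D/3}$, $L^*$ is not a local $\ell_1$ subspace for any set of at most $c_0\,d\sqrt{N_0/D}$ inliers of unit length.
\end{proposition}

\section{Verification of Theory}\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{Standard Facts}

\begin{enumerate}
\item[(F1)] For $0<t<1$, $\Gr(n,k)$ has a $t$-net of size at most $(C/t)^{k(n-k)}$ \cite{Szarek}. Hence any subset of a product of at most three Grassmannians has a $t$-net, made of its own points, whose size is at most the product of such bounds.
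\item[(F2)] If $y$ is uniform on $\Sph^{D-1}$ and $\dim E=n\ge1$, then $\Pr(\|P_Ey\|\le t)\le(eDt^2/n)^{n/2}\le e^{D/2}t^n$ \cite[Lemma 2.2]{DG}.
\item[(F3)] Let $f_\omega(x)$ be semialgebraic in $(\omega,x)$ and let $x_1,\dots,x_N$ be i.i.d. Consider the parameters $\omega$ for which $|f_\omega|\le b$ and $\operatorname{Var}f_\omega\le\sigma^2$. With probability at least $1-1/N$, all of them satisfy
\[
\Big|\sum_i\big(f_\omega(x_i)-\E f_\omega\big)\Big|\le C\big(\sigma\sqrt{N\log N}+b\log N\big),
\]
where $C$ depends only on the formula defining $f$. For fixed $b$ and $\eta>0$, w.o.p.\ all these sums are at most $\eta N$. Indeed, the family has finite VC dimension \cite{GJ}, so \cite{GG} applies.
\item[(F4)] A sum of $n$ independent random vectors in $\R^m$, each of norm at most $1$ and with covariance at least $cI$, lies in any given unit ball with probability at most $C(1+n)^{-m/2}$, where $C=C(c,m)$ \cite{Esseen}.
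\end{enumerate}

\subsubsection{Auxiliary Lemmata}

In the next two lemmata, $y_1,\dots,y_N$ are independent and uniform on $\Sph^{D-1}$, $h=\sqrt{N/D}\ge2$, and $C$ is an absolute constant. For a random matrix $M$ we write $M^\circ=M-\E M$. The proofs are in the appendix.

\begin{lemma}\label{lem:unif}
Let $\psi:[-1,1]\to[-1,1]$ be $1$-Lipschitz, let $A_0$ be symmetric with $\|A_0\|\le1$, and let $0<r\le2$. With probability at least $1-e^{-D}$,
\[
\Big\|\Big(\sum_i\psi(y_i^TAy_i)\,(y_i^TBy_i)\,y_iy_i^T\Big)^\circ\Big\|\le C(\sqrt r\,h+\log h)
\]
for all symmetric $A,B$ with $\|A\|,\|B\|\le1$ and $\|A-A_0\|_F,\|B\|_F\le r\sqrt D$.
\end{lemma}

For $r=2$ the Frobenius constraints are void and the bound is $Ch$. The choice $B=I$ removes the factor $y_i^TBy_i$.

\begin{lemma}\label{lem:ball}
Let $E\perp F$ be fixed subspaces with $\dim E\ge3$, and let $\nu=(\dim E-2)\dim F$. Condition on the vectors $Q_Ey_i$, and let the numbers $w_i\ge1$ and the matrix $B_0$ be determined by them. If
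\begin{equation}\label{eq:cov}
\sum_i\|P_Ey_i\|^2\,P_Fy_iy_i^TP_F\succeq\frac{N\dim E}{4D^2}\,P_F,
\end{equation}
then for all $t,k>0$ the conditional probability that $\|B_0+\sum_iw_iP_Ey_iy_i^TP_F\|_*\le thk$ is at most
\[
(CtkD/\nu)^\nu\le e^{kD}(Ct)^\nu .
\]
For $\nu=0$ the left side is read as $1$.
\end{lemma}

\subsection{Proofs of Propositions~\ref{prop:first} and~\ref{prop:pin}: Calculus on the Grassmannian}

\subsubsection{Proof of Proposition~\ref{prop:first}}

For $W=QWP$, the derivative of the energy along $(I+tW)L$ at $t=0^+$ is
\begin{equation}\label{eq:deriv}
\sum_{x\in L}\|Wx\|-\sum_{x\notin L}\frac{(Qx)^TWx}{\|Qx\|};
\end{equation}
compare \cite[Theorem 2.1]{LZ}. This is the maximum of $-\langle\sum_xz_x(Px)^T,W\rangle$ over the admissible $z_x$. These sums form a compact convex set. If \eqref{eq:deriv} is nonnegative for all $W$, the set contains $0$, which is \eqref{eq:stat}.

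Let $\theta_j>0$. Inliers that lie in $L$ have $\xi_j=0$, and every inlier has $\|Qx\|\le\|x\|\sin\theta_1$. By \eqref{eq:coords},
\[
u_j^TG_1v_j=\sum_{x\in\X_1\setminus L}\frac{\xi_j^2\sin\theta_j\cos\theta_j}{\|Qx\|}\ge\Per\,\frac{\sin\theta_j\cos\theta_j}{\sin\theta_1}.
\]
As $G_0=-G_1$, this gives \eqref{eq:angle}. If $A$ is skew-symmetric and $Ax=0$, then $z_x^TAPx=-z_x^TAQx=0$, since $Qx$ is a multiple of $z_x$. So $\langle G_1,A\rangle=0$, and \eqref{eq:sym} follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:pin}}

Suppose that fewer than $k$ outliers are within $\eps$ of $L$. Choose a unit vector $v=\sum_{j\le k}a_jv_j$ orthogonal to all of them. Write $\sum_{j\le k}a_j\cot\theta_j\,u_j=\sigma u$, where $\sigma\ge0$ and $u$ is a unit vector in $\Sp(u_1,\dots,u_k)$. Then $\sigma^2\le\eps^2/(1-\eps^2)$ and $\|P_{L^*}u\|^2\ge1-\eps^2$. By \eqref{eq:coords}, $v^Tx=\sigma u^Tx$ for all $x\in L^*$.

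Consider the rotation $L(t)$. By \eqref{eq:rot}, the outliers within $\eps$ of $L$ are never farther from $L(t)$ than from $L$. The inliers in $L$ have $a=b=0$ and stay in $L(t)$. The remaining terms of the energy are smooth near $t=0$. Among them the inliers have total second derivative at most
\[
-(1-\sigma^2)\sum_{x\in\X_1}\frac{(u^Tx)^2}{\|x\|}\le-(1-2\eps^2)\Per\le-\Per/2.
\]
By \eqref{eq:curv}, the sum of the smooth terms has negative second derivative. Hence $e(L(t))<e(L)$ for some arbitrarily small $t$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Pinning Versus Stationarity}

\subsubsection{Outline of the Proof}

A spurious local minimum is close to a subspace of $L^*$ plus a $k$-dimensional subspace $V\perp L^*$. By Proposition~\ref{prop:pin} it is pinned by $k$ outliers, and this uses up the freedom in the choice of $V$. By \eqref{eq:sym}, $V$ must also be almost invariant under a weighted covariance matrix of the outliers. We show that no $V$ meets both requirements.

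We choose $0<\eta\le1/8$, then $\gamma\le\delta/8$, then $\eps\le\min(\eta,\gamma/16)$, and finally $C_0$. Each is sufficiently small (for $C_0$, large) in terms of $\delta$ and its predecessors. Let $h=\sqrt{N_0/D}$. Since $C_0D\le N_0\le e^D$, both $h$ and $D$ are as large as we wish. Until \S\ref{sec:large}, constants $C$ depend only on $\delta$.

\subsubsection{Regularity of the Outliers}\label{sec:reg}

Fix $\tau=\tau(\delta)$ with $e^{1/2}(3\tau)^\delta\le e^{-3}$, and require $\eps<\tau$. Call an outlier \emph{near} $L$ if its distance from $L$ is less than $\tau$. Fix a smooth function $w$ with $w\ge1$ on $[0,1]$ and $w(s)=(1-s)^{-1/2}$ on $[0,1-\tau^2]$. Let
\[
M_0(L)=\sum_{y\in\X_0}w(y^TP_Ly)\,yy^T.
\]
The weight of an outlier that is not near $L$ is $1/\dist(y,L)$. By symmetry, $Q_L\E M_0(L)P_L=0$. We claim that with probability at least $1-Ce^{-D}$, the following hold for all $L,L'\in\Gr(D,d)$.
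\begin{enumerate}
\item[(R1)] $\|M_0^\circ(L)\|\le Ch$ and $\|M_0^\circ(L)-M_0^\circ(L')\|\le Ch\|P_L-P_{L'}\|$.
\item[(R2)] If $\|P_L-P_{L^*}\|_F^2\le6\gamma D$, then $\|M_0^\circ(L)-M_0^\circ(L^*)\|\le\eta h$.
\item[(R3)] The left side of \eqref{eq:curv} is at most $Ch/\eps$, for all $v$ and $u$.
\item[(R4)] If exactly $l\ge0$ principal angles between $L$ and $L^*$ have $\sin\theta_j>\eps$, then at most $Cl$ outliers are near $L$.
\item[(R5)] Condition \eqref{eq:cov} holds for all $E\perp F$ with $\dim E\ge\gamma D$.
\end{enumerate}

The first bound in (R1) is Lemma~\ref{lem:unif} with $\psi=w/C$ and $B=I$. With $\Delta=P_L-P_{L'}$,
\[
M_0(L)-M_0(L')=\int_0^1\sum_yw'\big(y^T(P_{L'}+s\Delta)y\big)\,(y^T\Delta y)\,yy^T\,ds.
\]
The lemma with $\psi=w'/C$ and $B=\Delta/\|\Delta\|$ gives the second bound. With $L'=L^*$, $A_0=P_{L^*}$, $B=\Delta$ and $r=\sqrt{6\gamma}$ it gives (R2), for small $\gamma$ and large $h$.

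For (R3), use the notation of \eqref{eq:rot} and put $\tilde\kappa(y)=w(s)(a^2-b^2)-2w'(s)a^2b^2$, where $s=y^TPy$. This is the second derivative at $0$ of $\rho(y^TP_{L(t)}y)$, where $\rho'=-w/2$. So it has mean zero, by rotation invariance. Lemma~\ref{lem:unif}, with $B=I$ for the first term and $B=vv^T$ for the second, gives $|\sum_y\tilde\kappa(y)|\le Ch$. If $y$ is not near $L$, then $\kappa(y)=\tilde\kappa(y)$. In general $|\tilde\kappa(y)|\le C(a^2+b^2)$, and $\kappa(y)\le a^2/\eps$ when $\dist(y,L)>\eps$. It therefore suffices to show that $\|\sum_{y\text{ near }L}yy^T\|\le Ch$. Apply the lemma to a nonnegative Lipschitz cutoff that equals $1$ when $\dist(y,L)\le\tau$ and $0$ when $\dist(y,L)\ge3\tau$. By (F2), the expectation of the corresponding matrix has norm at most $N_0e^{-3D}\le1$. This proves (R3).

A subspace as in (R4) is within $\tau$ of a $d$-subspace that meets $L^*$ in dimension at least $d-l$. By (F1), the latter subspaces have a $\tau$-net of size $(C/\tau)^{2lD}$. By (F2), the probability that some member of the net has $j$ outliers within $3\tau$ is at most $(C/\tau)^{2lD}(N_0e^{-3D})^j$. Take $j=C'l+1$ for a large integer $C'$ and sum over $l$.

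Finally, the expectation of the left side of \eqref{eq:cov} is $N_0\dim E\,P_F/(D(D+2))$. By Lemma~\ref{lem:unif} with $\psi=1$ and $B=P_E$, the deviation is at most $Ch$. This gives (R5) when $h\ge C/\gamma$.

In part (b), Lemma~\ref{lem:unif} applied within $L^*$ gives $\Per\ge N_1/(2d)$ with probability at least $1-e^{-d}$. So in both parts we may assume (R1)--(R5) and $\Per\ge C_0h/2$.

\subsubsection{The Structure of a Spurious Local Minimum}

Let $L\ne L^*$ be a local $\ell_1$ subspace. Let $k$ be the number of angles with $\cos\theta_j\le\eps$, and $m$ the number with both $\sin\theta_j>\eps$ and $\cos\theta_j>\eps$. By (R4),
\begin{equation}\label{eq:G0}
G_0=QM_0^\circ(L)P+R,\qquad\|R\|_*\le C(k+m),
\end{equation}
because only the outliers near $L$ contribute to $R$, each by a bounded matrix of rank one. By \eqref{eq:angle} and (R1),
\[
\Per\sin\theta_j\cos\theta_j/\sin\theta_1\le Ch+|u_j^TRv_j|.
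\]
If $k+m=0$, then $R=0$ and $j=1$ gives $\cos\theta_1\le C/C_0$, contradicting $\sin\theta_1\le\eps$. Each of the $m$ intermediate angles has $\sin\theta_j\cos\theta_j\ge\eps/2$, and therefore $|u_j^TRv_j|\ge h$. Thus $mh\le\|R\|_*\le C(k+m)$. Since $h$ is large,
\begin{equation}\label{eq:km}
k\ge1,\qquad m\le\eps k,\qquad\|R\|_*\le\eps hk.
\end{equation}
By (R3) and Proposition~\ref{prop:pin},
\begin{equation}\label{eq:pins}
\text{at least $k$ outliers are within distance $\eps$ of $L$.}
\end{equation}

Define
\[
V=\Sp\{Q_{L^*}v_j:j\le k\},\quad U=\Sp\{v_j:k<j\le k+m\},\quad H=\Sp\{e_j:j>k+m\}.
\]
These subspaces are mutually orthogonal, have dimensions $k$, $m$ and $d-k-m$, and satisfy $V\perp L^*$ and $H\subset L^*$. Call any triple with these properties \emph{admissible}. The spaces $\Sp(e_j,v_j)$ are mutually orthogonal, so $L$ is within $\eps$ of $V\oplus U\oplus H$.

We will use the following observation. Suppose $\|PP_E\|,\|QP_F\|\le t\le1$, and let $B=P_EBP_F$ have $\|B\|\le1$ and rank at most $k$. Since $Q(B-B^T)P-B=-PB-QBQ-QB^TP$,
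\begin{equation}\label{eq:skew}
\|Q(B-B^T)P-B\|_*\le3tk.
\end{equation}

Let $\eps\le t\le\eta$, let $\tilde V\perp L^*$ and $\tilde U$ be within $t$ of $V$ and $U$, and put
\[
Z=(L^*+\tilde V+\tilde U)^\perp,\qquad z=\dim Z\ge\db-k-m.
\]
Then $\|PP_Z\|,\|QP_{\tilde V}\|\le3t$. For $B=P_ZBP_{\tilde V}$ with $\|B\|\le1$, the matrix $A=B-B^T$ vanishes on $L^*$. By \eqref{eq:sym} and \eqref{eq:G0}, $\langle M_0^\circ(L),QAP\rangle=-\langle R,A\rangle$. Using (R1), \eqref{eq:km} and \eqref{eq:skew}, and maximizing over $B$, we obtain
\begin{equation}\label{eq:block}
\|P_ZM_0^\circ(L)P_{\tilde V}\|_*\le Cthk.
\end{equation}

It remains to show that for each pair $(k,m)$ satisfying \eqref{eq:km}, the probability that the regularity conditions hold and such an $L$ exists is at most $e^{-2kD}$.

\subsubsection{The Case $k\le\gamma D$}

Choose $\tilde V$ and $\tilde U$ from fixed $\eta$-nets. By (F1) there are at most $(C/\eta)^{k(\db-k)+mD}$ pairs. We have
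\[
\|P-P_{L^*}\|_F^2=2\sum_j\sin^2\theta_j\le2(k+m)+2d\eps^2\le6\gamma D.
\]
So \eqref{eq:pins}, \eqref{eq:block} and (R2) imply two events that no longer involve $L$ or the inliers:
\begin{equation}\label{eq:two}
\text{$k$ outliers satisfy }\|P_Zy\|\le4\eta,\qquad\|P_ZM_0^\circ(L^*)P_{\tilde V}\|_*\le C\eta hk.
\end{equation}

Fix the pair $(\tilde V,\tilde U)$. By (F2), the first event has probability at most $(N_0e^{D/2}(4\eta)^z)^k$. It is determined by the vectors $Q_Zy$, as are the weights in $M_0(L^*)$ and condition \eqref{eq:cov} for $E=Z$, $F=\tilde V$. That condition follows from (R5), since $z\ge\gamma D$. By Lemma~\ref{lem:ball}, the probability that it holds together with both events is at most $C^{kD}\eta^{zk+(z-2)k}$. Summing over the nets gives $C^{kD}\eta^p$, where
\[
p\ge2k(\db-k-m-1)-k(\db-k)-mD\ge k(\db-k-2-3\eps D)\ge\delta kD/2.
\]
As $C$ depends only on $\delta$, a small $\eta$ makes this at most $e^{-2kD}$.

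\subsubsection{The Case $k>\gamma D$}\label{sec:large}

From now on constants may also depend on $\gamma$, but not on $\eps$. Choose $(\tilde V,\tilde U,\tilde H)$ from a fixed $\eps$-net of the admissible triples. By (F1), its size is at most
\begin{equation}\label{eq:net}
(C/\eps)^{k(\db-k)+k(d-k)+2mD}.
\end{equation}
The subspace $\tilde L=\tilde V\oplus\tilde U\oplus\tilde H$ is within $4\eps$ of $L$. By \eqref{eq:pins}, \eqref{eq:block} and (R1),
\begin{equation}\label{eq:twob}
\text{$k$ outliers satisfy }\dist(y,\tilde L)\le5\eps,\qquad\|P_{\tilde V}M_0^\circ(\tilde L)P_Z\|_*\le C\eps hk.
\end{equation}
For a fixed triple we argue as before, now with $E=\tilde V$ and $F=Z$. The distances to $\tilde L$, and hence the weights, are determined by the vectors $Q_{\tilde V}y$. The probability of \eqref{eq:twob} together with \eqref{eq:cov} is therefore at most
\begin{equation}\label{eq:prob}
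C^{kD}\eps^{k\db+(k-2)z}\le C^{kD}\eps^{k\db+k(\db-k)-2D-mD}.
\end{equation}

\emph{Part (a).} The product of \eqref{eq:net} and \eqref{eq:prob} is at most $C^{kD}\eps^p$ with
\[
p=k(\db-d+k)-2D-3mD\ge\gamma kD/2,
\]
because $\db\ge d$ and $k>\gamma D$. For small $\eps$ this is at most $e^{-2kD}$. None of the events \eqref{eq:two} and \eqref{eq:twob} involves the inliers, so the conclusion holds for all sets of inliers at once.

\emph{Part (b).} Here we also use stationarity under rotations of $L^*$ within itself. Fix $\tau_1$ with $e^{1/2}(3\tau_1)^\gamma\le e^{-3}$. Define $w_1$ from $\tau_1$ as $w$ was defined from $\tau$, and put $M_1(L)=\sum_{x\in\X_1}w_1(x^TP_Lx)xx^T$ and $h_1=\sqrt{N_1/d}$. Note that $h_1\ge\sqrt{C_0}$. By Lemma~\ref{lem:unif} within $L^*$, the analogues of (R1) and (R5) for the inliers hold with probability at least $1-Ce^{-d}$, with $h_1$ in place of $h$.

Let $F_0$ be the span of the first $\lceil\gamma D\rceil$ vectors $e_j$. By \eqref{eq:coords}, an inlier within $\tau_1$ of $L$ has $\|P_{F_0}x\|\le2\tau_1$. The subspaces of $L^*$ of this dimension have a $\tau_1$-net of size $C^{D^2}$. As in the proof of (R4), with probability at least $1-e^{-D}$ there are at most $CD$ such inliers for every $F_0$. Consequently
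\[
G_1=QM_1(L)P+R_1,\qquad\|R_1\|_*\le CD\le\eps hk.
\]

For each triple of the net fix a $k$-dimensional subspace $W\subset L^*\cap\tilde L^\perp$. It exists because $\tilde V\perp L^*$ and $\dim(\tilde U+\tilde H)=d-k$. Let $B=P_WBP_{\tilde H}$, $\|B\|\le1$ and $A=B-B^T$. The rotations $e^{-sA}$ preserve $\mu_1$. Differentiating $\E\,\Omega(\|Pe^{-sA}x\|^2)$ at $s=0$, where $\Omega'=w_1$, gives $\langle Q\,\E M_1(L)P,A\rangle=0$. Hence $G_0+G_1=0$ yields
\[
\langle M_0^\circ(L)+M_1^\circ(L),QAP\rangle=-\langle R+R_1,A\rangle.
\]
By \eqref{eq:skew} and (R1) for both samples,
\begin{equation}\label{eq:third}
\big\|P_W\big(M_0^\circ(\tilde L)+M_1^\circ(\tilde L)\big)P_{\tilde H}\big\|_*\le C\eps\max(h,h_1)\,k.
\end{equation}
Apply Lemma~\ref{lem:ball} with $E=W$ and $F=\tilde H$, to the outliers if $h\ge h_1$ and otherwise to the inliers within $L^*$, conditioning also on the other sample. Since $W$ is orthogonal to $\tilde L$ and to $Z$, this conditioning determines the weights and all the events used in \eqref{eq:prob}. So \eqref{eq:third} multiplies the bound \eqref{eq:prob} by
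\[
C^{kD}\eps^{(k-2)(d-k-m)}\le C^{kD}\eps^{k(d-k)-2D-mD}.
\]
After multiplying by \eqref{eq:net}, the exponent of $\eps$ is $k\db-4D-4mD\ge\gamma kD/2$. Again the probability is at most $e^{-2kD}$.

In both parts, summing over $k\ge1$ and $m\le k$ and adding the failure probabilities of the regularity conditions gives at most $Ce^{-D/2}\le e^{-D/3}$. Outside this event no $L\ne L^*$ is a local minimum. The energy attains its minimum on $\Gr(D,d)$, so $L^*$ is one. \qed

\subsubsection{Proof of Proposition~\ref{prop:opt}}

Assume (R4) and (R5). No outlier is near $L^*$, so at $L=L^*$ we have $G_0=Q_{L^*}M_0(L^*)P_{L^*}$. If $L^*$ is a local minimum, then $\|G_0\|_*=\|G_1\|_*\le N_1\le c_0hd$. By Lemma~\ref{lem:ball} with $E=(L^*)^\perp$, $F=L^*$ and $k=d$, this has probability at most $(Cc_0D/(\db-2))^{(\db-2)d}\le e^{-D}$ for small $c_0$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(a) and (b): Large Samples}

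Constants now depend on the model. Condition on which points are outliers. With probability tending to $1$, $N_0$ and $\Per$ are at least $cN$, no $d$-subspace contains more than $d$ outliers, and the finitely many applications of (F3) below are valid. Let
\[
\Gamma(L)=\sum_{y\in\X_0\setminus L}\frac{Qy\,(Py)^T}{\|Qy\|}.
\]
Its terms have mean zero, and $\|G_0-\Gamma(L)\|\le d$. By (F3), $\|G_0\|\le C\sqrt{N\log N}$. Put $\eps=C_1\sqrt{\log N/N}$ with $C_1$ large. By \eqref{eq:angle}, a spurious local minimum $L$ satisfies
\begin{equation}\label{eq:dich}
\cos\theta_1\le\eps,\qquad\min(\sin\theta_j,\cos\theta_j)\le\eps\quad\text{for all }j.
\end{equation}

\subsubsection{The Depth}

Use the rotation $L(t)$ with $v=v_1$, $u=u_1$ and $|t|\le t_*=C_2\log N/N$. Inliers in $L$ stay in $L(t)$. For the other inliers, \eqref{eq:rot} and the concavity of the square root give
\[
\dist(x,L(t))-r\le\frac{\xi_1^2}{2r}\big(\sin^2(\theta_1-t)-\sin^2\theta_1\big)\le-\frac{\xi_1^2}{2r}\Big(t\sin2\theta_1+\frac{t^2}2\Big).
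\]
So the energy of the inliers changes by at most a linear function of $t$ minus $\Per t^2/4$.

For an outlier, subtract from $\dist(y,L(t))-r$ its linear term in $t$, taken to be $0$ if $r=0$. The remainder has mean zero and absolute value at most $C\min(t_*,t_*^2/r)$. As $\Pr(r\le s)\le Cs$, its variance is at most $Ct_*^3$. By (F3), the sum of the remainders is at most
\[
C\big(t_*^{3/2}\sqrt{N\log N}+t_*\log N\big)\le C\,C_2^{3/2}\log^2N/N,
\]
uniformly in $L$, $v$, $u$ and $t$. Choose the sign of $t$ so that the total linear term is nonpositive. Then
\[
e(L(t))-e(L)\le-cNt^2+C\,C_2^{3/2}\log^2N/N.
\]
For large $C_2$ this is negative at $|t|=t_*$, which proves (a). \qed

\subsubsection{Absence of Spurious Minima for $D\ge2d+2$}

Here $\db\ge3$. For an outlier, $r^2$ has the Beta$(\db/2,d/2)$ distribution, so $\E r^{-2}<\infty$ and $\E[(1-r^2)/r]=d\,\E r/(\db-1)$. Given $r$, the variables $a$ and $b$ in \eqref{eq:kappa} are independent, with second moments $(1-r^2)/d$ and $r^2/\db$. Hence
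\[
\E\kappa=\frac{\db-1}{d\,\db}\,\E\frac{1-r^2}r-\frac{\E r}{\db}=0.
\]
Since $|\kappa|\le2/r$, the function $\kappa\mathbf 1_{r>\eps}$ is bounded by $2/\eps$, has bounded variance, and has mean $o(1)$. By (F3), the left side of \eqref{eq:curv} is $o(N)$ uniformly. By Proposition~\ref{prop:pin} and \eqref{eq:dich}, $L$ has $k\ge1$ outliers within distance $\eps$, and $L$ is within $\eps$ of some $V\oplus H$ with $V\perp L^*$, $\dim V=k$ and $H\subset L^*$.

Choose $\tilde L=\tilde V\oplus\tilde H$ of this form within $3\eps$ of $L$, from a net of size $(C/\eps)^{k(\db-k)+k(d-k)}$. Each term of $\Gamma(L)-\Gamma(\tilde L)$ is bounded by $\min(2,C\eps/\dist(y,\tilde L))$, so (F3) gives $\|\Gamma(L)-\Gamma(\tilde L)\|\le C\log N$. Let $Z=(L^*+\tilde V)^\perp$. By \eqref{eq:sym} with $A=B-B^T$ and $B=P_ZBP_{\tilde V}$,
\[
\|P_Z\Gamma(\tilde L)P_{\tilde V}\|\le C\log N.
\]
For fixed $\tilde L$, this matrix is a sum of i.i.d.\ bounded vectors in dimension $k(\db-k)$, whose covariance is a fixed positive multiple of the identity. Choose the $k$ outliers within $4\eps$ of $\tilde L$, apply (F2) to them and (F4) to the others. The probability that $L$ exists is at most
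\begin{align*}
&\sum_{k=1}^d(C/\eps)^{k(\db-k)+k(d-k)}\,(CN\eps^{\db})^k\Big(\frac{C\log N}{\sqrt N}\Big)^{k(\db-k)}\\
&\qquad\le(\log N)^C\sum_{k=1}^dN^{-k(\db-d+k-2)/2}.
\end{align*}
This tends to $0$ because $\db-d\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(c): Counting Hyperplanes}

\subsubsection{Reduction to a Random Walk}

Represent a hyperplane by its unit normal $\pm u$, so that the energy is $f(u)=\sum_x|u^Tx|$. Let $n$ be the normal of $L^*$ and $t=n^Tu$. The data points orthogonal to a local minimizer $u$ span $u^\perp$. Otherwise $f$ would have the form $f(u)\cos s+b\sin s$ near $s=0$ on some great circle through $u$, and $f(u)>0$ if $u\ne\pm n$ and $N>d$. Almost surely, no hyperplane other than $L^*$ contains more than $d$ data points. So each spurious minimum is orthogonal to exactly $d$ points $x_1,\dots,x_d$. Let
\[
T(u)=\sum_x\sign(u^Tx)\,P_{u^\perp}x,\qquad\Pi=\sum_{j=1}^d[-1,1]\,x_j,
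\]
where $\sign0=0$. The volume of $\Pi$ is $2^d\Delta$, where $\Delta=|\det(x_1,\dots,x_d)|$ in $u^\perp$. By \eqref{eq:deriv}, for $u$ to be a local minimizer it is necessary that $T(u)\in\Pi$ and sufficient that $T(u)$ is interior to $\Pi$.

Call a minimum \emph{regular} if $|t|\le1/2$, $\Delta\ge1/2$ and $T(u)\in\frac12\Pi$. By convexity, it then satisfies, for all $v\perp u$,
\[
f(u+v)\ge f(u)+\tfrac12\sum_j|v^Tx_j|\ge f(u)+c\|v\|.
\]
As $f(u)\le N$, the energy at $(u+v)/\|u+v\|$ is at least $f(u)+c\|v\|/2$ for $\|v\|\le c/(2N)$. So a regular minimum has depth at least $c^2/(4N)$.

For fixed $u\ne\pm n$, the mean of one term of $T(u)$ is the spherical gradient of $\E|u^Tx|=\alpha_0m_D+\beta\sqrt{1-t^2}$, where $\beta=\alpha_1m_d$. Its norm is $\beta|t|$ and its inner product with $n$ is $-\beta t\sqrt{1-t^2}$. By Hoeffding's inequality, the expected number of spurious minima with $|t|>1/2$ is at most $CN^de^{-cN}$. We may therefore restrict attention to the band $|t|\le1/2$.

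\subsubsection{Two Concentration Estimates}

Let $u,u'$ be fixed vectors in the band, at angle $r\le\pi/2$, and let $t'=n^Tu'$. Let $T$ be formed from between $N-2d$ and $N$ independent points. We claim that
\begin{align}
\Pr(\|T(u)\|\le3d)&\le CN^{-d/2}e^{-cNt^2},\label{eq:one}\\
\Pr(\|T(u)\|,\|T(u')\|\le3d)&\le CN^{-d/2}(1+Nr)^{-d/2}e^{-cNt^2-cN(t-t')^2/r}.\label{eq:pair}
\end{align}

We first prove the bounds without the exponential factors, for balls with arbitrary centers and for any number of points comparable to $N$. The first is (F4). For the second, take coordinates in which $u,u'=(\cos\phi,\pm\sin\phi,0,\dots,0)$ with $\phi=r/2$. Let $S_+$ and $S_-$ be the sums of $\sign(u^Tx)x$ over the points at which $u^Tx$ and $u'^Tx$ have equal and opposite signs. Then $T(u)=P_{u^\perp}(S_++S_-)$ and $T(u')=P_{u'^\perp}(S_+-S_-)$. Since $\cos\phi\ge1/\sqrt2$, once the first coordinates of $S_\pm$ are given, the event confines the other $d$ coordinates of each to a ball of radius $C$.

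The outliers $y$ with first coordinate $y^{(1)}\in[0.8,0.9]$ contribute $y$ to $S_+$. Those with $|y^{(1)}|\le\phi/4$ and $y^{(2)}\ge1/2$ contribute $y$ to $S_-$. The numbers $n_+$ and $n_-$ of such outliers are binomial, with means of order $N$ and $Nr$. Condition on their indices, on their first coordinates and on all other points. Their last $d\ge2$ coordinates are then independent and uniform on spheres or spherical caps, with covariance at least $cI$. By (F4), the conditional probability is at most $C(1+n_+)^{-d/2}(1+n_-)^{-d/2}$. By the Cauchy--Schwarz and Chernoff inequalities, its mean is at most $CN^{-d/2}(1+Nr)^{-d/2}$.

To insert the exponential factors, note that $n^TT(u)$ has mean of size at least $cN|t|$. Also $n^T(T(u)-T(u'))$ has mean of size at least $cN|t-t'|$, and its terms have variance at most $Cr$. On the event in question both variables are $O(1)$. Split the sample into two halves. For either variable, one half must deviate from its mean by at least half of the total mean, less $O(1)$. By Bernstein's inequality and $|t-t'|\le r$, this has probability at most $Ce^{-cNt^2}$ and $Ce^{-cN(t-t')^2/r}$, respectively. Apply the bounds already proved to the other half. This gives \eqref{eq:one}, and the geometric mean of the two resulting bounds for the pair gives \eqref{eq:pair}.

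\subsubsection{The First Moment}

Let $p(u)$ be the density of $u^Tx$ at $0$, which is bounded on the band. Let $\E_u$ denote expectation over independent $x_1,\dots,x_d$ conditioned on $u^Tx_j=0$. The map $u\mapsto(u^Tx_j)_{j\le d}$ has Jacobian $\Delta$ at its zero. By the Kac--Rice formula \cite[Chapter 6]{AW}, the expected number of minima in the band is
\begin{equation}\label{eq:KR}
\binom Nd\int p(u)^d\,\E_u\big[\Delta\cdot\Pr(T(u)\in\Pi)\big]\,du.
\end{equation}
Here the integral is over the band modulo $\pm$, and $T$ is formed from the other $N-d$ points. Strictly, the expectation lies between the values of \eqref{eq:KR} for open and closed $\Pi$, and these have the same asymptotics.

Put $t=s/\sqrt N$. At $t=0$, the covariance $\Sigma$ of one term of $T(u)$ equals $\alpha_0/D$ along $n$ and $\sigma^2=\alpha_0/D+\alpha_1/d$ on $L^*\cap u^\perp$. The terms are bounded and their law is weakly continuous in $u$. Because of the outliers, their characteristic function at $\omega$ has modulus at most $1-c\min(\|\omega\|^2,1)$, uniformly in $u$. So the Fourier proof of the local limit theorem \cite{Stone} applies uniformly, and
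\[
N^{d/2}\Pr(T(u)\in\Pi)\to2^d\Delta\,\varphi_\Sigma(\beta sn),
\]
where $\varphi_\Sigma$ is the centered Gaussian density. Estimate \eqref{eq:one} justifies dominated convergence. We have
\[
\int_\R\varphi_\Sigma(\beta sn)\,ds=\beta^{-1}(2\pi\sigma^2)^{-(d-1)/2},\qquad\E_u\Delta^2=d!\,\det\E_u[x_1x_1^T].
\]
The density at $0$ of a coordinate of a uniform point of $\Sph^{j-1}$ is $(j-1)m_j/2$. Hence at $t=0$,
\[
2p(u)\,\E_u[x_1x_1^T]=\alpha_0m_DP_{u^\perp}+\alpha_1m_dP_{L^*\cap u^\perp},
\]
whose determinant on $u^\perp$ is $\alpha_0m_D(\alpha_0m_D+\alpha_1m_d)^{d-1}$. The equator $t=0$ modulo $\pm$ has volume $\pi^{d/2}/\Gamma(d/2)$. Multiplying these factors shows that \eqref{eq:KR} equals $(\Lambda+o(1))N^{(d-1)/2}$. The same computation shows that the number $Y$ of regular minima has $\E Y\ge cN^{(d-1)/2}$.

\subsubsection{The Second Moment}

Consider pairs of $d$-subsets of the sample that share $j<d$ points. There are at most $CN^{2d-j}$ of them. By the Kac--Rice formula, the normal $u$ of the first subset has bounded density on the band. Given the first subset, the normal $u'$ of the second lies on a $(d-j)$-dimensional great sphere through $u$, and for the same reason has bounded density on the part of that sphere in the band. Apply \eqref{eq:pair} to the remaining points. Integration of $e^{-cNt^2}$ over $u$ gives a factor $CN^{-1/2}$.

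For $j=0$, the integral of $e^{-cN(t-t')^2/r}$ over the $u'$ at distance between $r/2$ and $r$ from $u$ is at most $Cr^{d-1}\sqrt{r/N}$. Summing over dyadic $r$, these pairs contribute at most
\[
CN^{2d-(d+1)/2}\sum_r(Nr)^{-d/2}r^{d-1}\sqrt{r/N}=CN^{d-1}\sum_rr^{(d-1)/2}\le CN^{d-1}.
\]
For $1\le j<d$, they contribute at most
\[
CN^{(d-1)/2}\int_0^{2N}(1+s)^{-d/2}s^{d-j-1}\,ds\le CN^{(d-1)/2}\big(N^{d/2-1}+\log N\big)\le CN^{d-1}.
\]
Identical subsets contribute $\E Y$. Thus $\E Y^2\le C(\E Y)^2$, and the Paley--Zygmund inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:many}: Several Subspaces}

\subsubsection{The Radius}

For a matrix $W$ of rank at most $d$ with singular values $s_1,\dots,s_d$, let $\Phi(W)=\E(\sum_js_j^2\xi_j^2)^{1/2}$, where $\xi$ is uniform on $\Sph^{d-1}$. Then $\Phi(W)\ge m_d\|W\|$. Restricting $W$ to a subspace does not increase its singular values, so $\E_{\mu_i}\|Wx\|\le\Phi(W)$ for $i\ge1$. Fix a small $\eta>0$. By (F3), w.o.p.\ the sums below are within $\eta N\Phi(W)$ of their expectations, uniformly in $L$ and $W$. The outliers contribute zero expectation.

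Let $L\ne L_1^*$ be a local minimum whose principal angles with $L_1^*$ are at most $\theta<\theta_*$. Take the inner product of \eqref{eq:stat} with $W=\sum_j\tan\theta_j\,u_jv_j^T$. By \eqref{eq:coords}, a point of $L_1^*$ contributes $(\sum_j\xi_j^2\sin^2\theta_j)^{1/2}$, whose mean is at least $\Phi(W)\cos\theta$. A point of another $L_i^*$ contributes at least $-\|Wx\|$. So
\[
0\ge N\Phi(W)\Big(\alpha_1\cos\theta-\sum_{i\ge2}\alpha_i-3\eta\Big),
\]
which is false for small $\eta$.

Conversely, let $K=2$, let all angles between $L_1^*$ and $L_2^*$ equal $\theta>\theta_*$, and take $L=L_2^*$. For $x$ drawn from $\mu_1$, the vector $Px$ is $\cos\theta$ times a vector drawn from $\mu_2$. Hence \eqref{eq:deriv} is at least $N\Phi(W)(\alpha_2-\alpha_1\cos\theta-3\eta)$. This is positive for every tangent $W\ne0$, so $L_2^*$ is a local minimum. \qed

\subsubsection{Exponentially Many Deep Minima}

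Choose mutually orthogonal subspaces $L_1^*,E,F_2,\dots,F_K$ of dimensions $d,d-b,b,\dots,b$, and let $L_i^*=E\oplus F_i$ for $i\ge2$. For $S\subset\{2,\dots,K\}$ with $|S|=b$, let $\mathcal H_S$ be the compact set of $d$-subspaces spanned by $E$ and one line from each $F_i$, $i\in S$. These sets are disjoint and do not contain $L_1^*$. Their number is $\binom{K-1}b\ge2^{K-1}/K$.

Let $\lambda_{ij}$ be the eigenvalues of $P_{L_i^*}Q_LP_{L_i^*}$ on $L_i^*$, and let $g_j$ be independent standard Gaussians. Up to a positive factor and an additive constant, the expected energy is
\[
J(L)=2\sum_{i=1}^K\alpha_i\,\E\Big(\sum_j\lambda_{ij}g_j^2\Big)^{1/2}.
\]
On $\mathcal H_S$, exactly $n_i$ of the $\lambda_{ij}$ equal $1$ and the others vanish. Here $n_1=d$, $n_i=b-1$ for $i\in S$, and $n_i=b$ otherwise. Let $\chi_n$ be the norm of a standard Gaussian vector in $\R^n$. As $n_i\ge2$, the function $J$ is continuously differentiable in the $\lambda_{ij}\ge0$ near these values. Its partial derivative is $\alpha_i\E\chi_{n_i}^{-1}$ at a zero eigenvalue and $\alpha_i\E\chi_{n_i}/n_i$ at a unit eigenvalue.

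Zero eigenvalues occur only for $i\ge2$, and their derivatives are at least $q=\alpha_2\E\chi_b^{-1}=\alpha_2\E\chi_b/(b-1)$. The derivatives at unit eigenvalues are strictly less than $q$. For $i\ge2$ this follows from the second expression for $q$. For $i=1$ it follows from $\alpha_1\E\chi_d/d<\alpha_1/\sqrt d\le\alpha_2/\sqrt b\le q$.

For $L$ close to $\mathcal H_S$, let $s_0$ be the sum of all eigenvalues near $0$, and $s_1$ the sum of $1-\lambda_{ij}$ over those near $1$. We have
\[
\sum_{i=1}^K\tr(P_LP_{L_i^*})\le d+(K-2)\tr(P_LP_E)\le d+(K-2)(d-b),
\]
with equality on $\mathcal H_S$. Therefore $s_1\le s_0$, and $J(L)-J(\mathcal H_S)\ge cs_0$ near $\mathcal H_S$. If $s_0=0$, then $s_1=0$ and equality holds above. In that case $L$ contains $E$ and meets each $L_i^*$, $i\in S$, in dimension $d-b+1$, so $L\in\mathcal H_S$.

Thus the sets $\mathcal H_S$ have disjoint compact neighborhoods, avoiding $L_1^*$, on whose boundaries $J\ge J(\mathcal H_S)+c$. By (F3), w.o.p.\ the minimum of $e$ over each neighborhood is at least $c'N$ below its values on the boundary. Each of these minimizers is a spurious local minimum of depth at least $c'N$. \qed

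\section{Discussion}\label{sec:disc}

For one underlying subspace, the spurious local minima of \eqref{eq:energy} are an effect of sampling. They are absent in large codimension, and numerous but shallow for hyperplanes. For several subspaces they can be both numerous and deep. Some cases are not covered by these results.

\subsection{Small Codimension}

Theorem~\ref{thm:main} needs codimension proportional to $D$. For $2\le D-d\le d+1$, Theorem~\ref{thm:fixed} bounds the depth of the spurious minima but does not count them. We do not know the smallest codimension at which they disappear. We also do not know whether the probability in Theorem~\ref{thm:fixed}(c) can be brought close to $1$.

\subsection{Arbitrary Inliers and Noise}

The restriction $d\le D/2$ in Theorem~\ref{thm:main}(a) enters only in \S\ref{sec:large}, and we have not shown that it is necessary. Our proofs also use the fact that the inliers lie exactly on $L^*$, in \eqref{eq:sym} and in Proposition~\ref{prop:pin}. With noise, one would like to show that all local minima lie close to $L^*$.

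\subsection{Running Times}

Theorem~\ref{thm:main} concerns the energy and does not bound the running time of any particular method. Saddle points remain, and the speed at which a method leaves them needs a separate analysis.

\appendix
\section{Supplementary Details}

\subsection{Proof of Lemma~\ref{lem:unif}}

Write $g(y)=\psi(y^TAy)\,y^TBy$. Then $|g|\le1$ and $\E g^2\le\E\|By\|^2\le r^2$. The sphere has a $1/4$-net of size $9^D$. So it suffices to bound $\sup_g|\sum_i(g(y_i)(u^Ty_i)^2)^\circ|$ for a fixed unit vector $u$, with failure probability at most $2e^{-4D}$.

Let $R=16\log h$ and write $(u^Ty)^2=q(y)+q'(y)$, where $q=\min((u^Ty)^2,R/D)$. The even moments of $\sqrt D\,u^Ty$ are at most those of a standard Gaussian, so $\E e^{3D(u^Ty)^2/8}\le2$. Hence
\[
\E e^{Dq'/4}\le1+2e^{-R/8}=1+2D/N.
\]
It follows that $N\E q'\le8$, and that $\sum_iq'(y_i)\le24$ with probability at least $1-e^{-4D}$. Thus $q'$ contributes at most $32$.

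Let $X=\sup_g|\sum_i(g(y_i)q(y_i))^\circ|$. The map $(a,b)\mapsto\psi(a)b$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. We use Maurer's contraction inequality \cite{Maurer}: if $|f_i(\omega)-f_i(\omega')|\le\|\phi_i(\omega)-\phi_i(\omega')\|$ for vector-valued $\phi_i$, then
\[
\E\sup_\omega\sum_i\varepsilon_if_i(\omega)\le\sqrt2\,\E\sup_\omega\sum_{i,j}\varepsilon_{ij}\phi_{ij}(\omega),
\]
where the $\varepsilon$'s are independent signs. Apply it after symmetrization, with $\phi_i=\sqrt2\,q(y_i)\,(y_i^T(A-A_0)y_i,\ y_i^TBy_i)$. The class is closed under $g\mapsto-g$, so the absolute value plays no role. We get
\[
\E X\le Cr\sqrt D\ \E\Big\|\sum_i\varepsilon_iq(y_i)y_iy_i^T\Big\|_F\le Cr\sqrt{DN\,\E q^2}\le Crh.
\]
Moreover $|gq|\le R/D$ and $\E g^2q^2\le(\E g^2\,\E q^4)^{1/2}\le Cr/D^2$. By Talagrand's inequality \cite{Bousquet}, with probability at least $1-e^{-4D}$,
\[
X\le C\Big(\E X+\sqrt{D\cdot Nr/D^2}+D\cdot R/D\Big)\le C(\sqrt r\,h+\log h).\qquad\qed
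\]

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $n=\dim E$ and assume $\nu\ge1$. Conditionally, the vectors $P_Ey_i$ are independent and uniform on spheres in $E$. Compress the matrix in question to an $(n-2)\times\dim F$ matrix $S$, by projecting its columns onto an $(n-2)$-dimensional subspace of $E$ and its rows onto $F$. This does not increase the nuclear norm.

The projection of a uniform point of a sphere in $\R^n$ onto $n-2$ coordinates is uniform on a ball. So $S$ is an affine image of a product of log-concave measures, and is log-concave in $\R^\nu$. Its covariance is
\[
I_{n-2}\otimes\frac1n\sum_iw_i^2\|P_Ey_i\|^2P_Fy_iy_i^TP_F\ \succeq\ \frac{h^2}{4D}\,I_\nu,
\]
by \eqref{eq:cov}. By the theorem of Klartag and Lehec \cite{KL}, a log-concave density on $\R^\nu$ with covariance $\Sigma$ is at most $C^\nu(\det\Sigma)^{-1/2}$. So the density of $S$ is at most $(C\sqrt D/h)^\nu$.

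By Urysohn's inequality, a convex body $\mathcal K\subset\R^\nu$ satisfies $\operatorname{vol}(\mathcal K)^{1/\nu}\le C\nu^{-1}\,\E\max_{x\in\mathcal K}\langle G,x\rangle$, where $G$ is standard Gaussian. For the nuclear ball of radius $thk$, the expectation is $thk\,\E\|G\|\le2thk\sqrt D$. Multiplying the volume by the bound on the density gives $(CtkD/\nu)^\nu$. Finally, $(kD/\nu)^\nu\le e^{kD}$. \qed

\end{document}
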